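# Exact Convergence Rates of Distributed Robust Power Control without Differentiability

Claude

*Autonomous unpublished manuscript*

**Abstract** Wu, Yang, Huang, Wang and Chiang showed that a feasible robust power control problem with row-wise channel uncertainty is solved by a fixed-point iteration. They stated a formula for its convergence rate when the protection function is differentiable at the optimum. We determine the rate for every feasible row-wise uncertainty set, with no differentiability or irreducibility assumption. For every initial power vector outside the boundary of one convex set, the $k$-th root of the error converges. With $L$ users, the limit is one of at most $L+1$ numbers computed from the channel matrices active at the optimum. Examples show that the exceptional set cannot be removed, and that the earlier formula needs correction even for ellipsoids. The theorem extends to infrequent feedback when the protection function is nondecreasing. In that setting we settle the monotonicity conjecture of the same authors. Update interval $M$ is at least as fast as update interval $N$ in all networks if and only if $M$ divides $N$, and a larger uncertainty set can make convergence faster.

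**Keywords** Wireless power control · distributed robust optimization · convergence rate · nonnegative matrices · monotone convex maps

## 1 Introduction

In robust power control, each user must meet a signal to interference ratio (SIR) target for every channel matrix in an uncertainty set. Wu et al. [1] studied this problem for sets whose rows vary independently. Their main theorem characterizes feasibility by the largest spectral radius in the set, and shows that a distributed iteration converges whenever the problem is feasible. It also identifies the convergence factor with that spectral radius, provided the protection function is differentiable at the optimum. Differentiability fails whenever some user has two worst-case channels. In polyhedral models this happens, for example, when two interferers tie.

In this paper we remove the differentiability assumption and correct the value of the rate. The rate is governed by the *active* matrices, which make all SIR constraints tight at the optimum. If all powers start below the optimum, the convergence factor is the smallest spectral radius of an active matrix. If all start above it, the factor is the largest. The main difficulty lies with mixed starting points, where positive and negative errors can cancel and the worst-case matrix can switch forever. We prove that, outside the boundary of a convex set, the factor still exists and belongs to an explicit finite list. For polytopes, every number on the list occurs on an open set of starting points.

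We then turn to infrequent feedback, where the protection function is refreshed once every $M$ steps. It is conjectured in [1] that the rate decreases as $M$ or the uncertainty set grows. Both parts are false. For nondecreasing protection functions we find the sharp comparison between any two update intervals, and show that monotonicity in $M$ does hold in each network once $M$ is large.

Section 2 recalls the model and earlier work. Section 3 gives the main theorem, and Section 4 treats infrequent feedback. Sections 5 and 6 examine ellipsoidal and polyhedral sets, and Section 7 concludes. The longer proofs are in the appendix.

## 2 Background

### 2.1 The Robust Problem and the Fixed-Point Iteration

We write $x\succeq y$ and $x\succ y$ for weak and strict inequality in every component. Maxima, minima and positive parts $x^+$ of vectors are taken componentwise. The spectral radius is denoted by $\rho$, and $F_S$ is the principal submatrix of $F$ indexed by $S$. A *left Perron vector* of a nonnegative matrix $F$ is a nonzero $w\succeq0$ with $w^TF=\rho(F)w^T$. One always exists.

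There are $L$ users, with normalized noise vector $v\succ0$. Row $i$ of the normalized channel matrix ranges over a set $\mathcal F_i\subset\mathbb R^L_+$. Let $\mathcal F$ be the set of all matrices with these rows, and let $\bar F\in\mathcal F$ be the nominal matrix. The robust problem is

$$\text{minimize } \mathbf 1^Tp\quad\text{subject to}\quad p\succeq0,\quad p\succeq Fp+v\ \ \text{for all }F\in\mathcal F.\tag{1}$$

Throughout, (1) is assumed feasible, so $\mathcal F$ is bounded. Passing to closed convex hulls does not change the constraints, so we take each $\mathcal F_i$ compact and convex. With the protection function $g(p)=\max_{F\in\mathcal F}(F-\bar F)p$, the iteration of [1] is

$$p(k+1)=T(p(k)),\qquad T(p)=\bar Fp+v+g(p)=v+\max_{F\in\mathcal F}Fp.\tag{2}$$

The map $T$ is a standard interference function: it is positive and monotone, and $T(\alpha p)\prec\alpha T(p)$ for $\alpha>1$. By Yates [2], such a map with a point $p\succeq T(p)$ has a unique fixed point, which attracts every orbit in $\mathbb R^L_+$. Here the fixed point $p^*\succ0$ is the solution of (1).

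For $p(0)=p$, put $e(k)=p(k)-p^*$ and

$$\underline\lambda(p)=\liminf_{k\to\infty}\|e(k)\|^{1/k},\qquad \overline\lambda(p)=\limsup_{k\to\infty}\|e(k)\|^{1/k}.$$

When these agree, their value $\lambda(p)$ is the *convergence factor*, and $\log(1/\lambda(p))$ is the *rate*. We set $\log(1/0)=\infty$.

Channel matrices have zero diagonal, but our theorems do not need this. Any example can be given a zero diagonal by taking two copies of the network, each interfered with only by the other. Equal starting points in the two copies then reproduce the original orbit.

### 2.2 Earlier Results on the Convergence Rate

Theorem 1 of [1] asserts that if $g$ is differentiable at $p^*$, then

$$\lambda(p)=\max_{F\in\mathcal F}\rho(F).\tag{3}$$

(We restore a factor $1/k$ missing from its equation (20).) Section 5 shows that (3) is false in general. The differentiable case is covered by classical tools. By a Perron-type theorem [3], an orbit that does not reach $p^*$ in finite time has a factor equal to the modulus of an eigenvalue of the Jacobian. Obaya and Pituk [4] refined this for errors lying in a cone.

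Without differentiability, the results known to us are bounds. Feyzmahdavian et al. [5] gave upper bounds for contractive interference functions. Piotrowski and Cavalcante [6] proved geometric convergence for positive concave maps with a fixed point, and bounded the contraction factor from below. Akian, Gaubert and Nussbaum [7] bounded the factor of a nonexpansive semidifferentiable map by the nonlinear spectral radius of its semidifferential. In the notation of Section 3, their bound reads $\overline\lambda\le\rho_+$.

The closest recent work is by Lee [8], who separates the positive and negative errors of Q-learning. He bounds the negative part by the smallest spectral radius of an optimal policy, and the positive part by a joint spectral radius. Our estimate (6) is the same comparison as his first bound. We also use the decomposition into communicating classes familiar from multiplicative dynamic programming [9]. The contribution here is to obtain matching upper and lower bounds along individual orbits with errors of mixed sign.

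## 3 Exact Rates with General Uncertainty Sets

Define the active set and its extreme spectral radii by

$$\mathcal A=\{F\in\mathcal F: Fp^*+v=p^*\},\qquad \rho_-=\min_{F\in\mathcal A}\rho(F),\qquad \rho_+=\max_{F\in\mathcal A}\rho(F).$$

The set $\mathcal A$ is compact, convex and row-wise. Its $i$-th rows form the subdifferential $\partial T_i(p^*)$.

The *active graph* has an arc $i\to j$ if $F_{ij}>0$ for some $F\in\mathcal A$. Its strongly connected components are called *classes*. Let $U_i$ be the set of users from which $i$ can be reached, including $i$ itself, and put

$$r(S)=\max_{F\in\mathcal A}\rho(F_S),\qquad \sigma_i=r(U_i),\qquad \Lambda=\{\rho_-\}\cup\{\sigma_i:\sigma_i>\rho_-\}.\tag{4}$$

If $S$ is a union of classes, block triangularity shows that $r(S)$ is the largest $r(C)$ over the classes $C\subset S$. Hence $\Lambda$ has at most $L+1$ elements, and the largest is $\rho_+$.

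The *slow users* of the orbit starting at $p$ are

$$X(p)=\Big\{i:\ \limsup_{k\to\infty}|e_i(k)|^{1/k}>\rho_-\Big\}.$$

Thus $X(p)$ is empty exactly when $\overline\lambda(p)\le\rho_-$. We now state the main theorem.

**Theorem 1** *Let $\mathcal F$ be any row-wise uncertainty set for which (1) is feasible. The following hold for iteration (2) on $\mathbb R^L_+$.*

1) *If $X(p)\neq\emptyset$, then $\lambda(p)$ exists and $\lambda(p)=\max_{i\in X(p)}\sigma_i>\rho_-$.*

2) *There is a closed convex set $K$ such that, for every $p\notin\partial K$, the factor $\lambda(p)$ exists and*
$$\lambda(p)=\max\big(\{\rho_-\}\cup\{\sigma_i:i\in X(p)\}\big)\in\Lambda.$$
*The exceptional set $\partial K$ is nowhere dense and has Lebesgue measure zero.*

3) *$\lambda(p)=\rho_-$ for every $p\prec p^*$, and $\lambda(p)=\rho_+$ for every $p\succ p^*$.*

4) *For each $t\ge\rho_-$, the set $\{p:\overline\lambda(p)\le t\}$ is convex and downward closed.*

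5) *If each $\mathcal F_i$ is a polytope, then every element of $\Lambda$ is the value of $\lambda$ on a nonempty open set.*

The proof uses two lemmas, proved in Appendix A. The first is a standard Collatz–Wielandt property of row-wise families (see [9, 10]). The second identifies the set $K$.

**Lemma 1** *Let $\mathcal B$ be a nonempty compact set of nonnegative square matrices. Suppose that for each $x\succ0$, the vectors $\min_{B\in\mathcal B}Bx$ and $\max_{B\in\mathcal B}Bx$ are each attained by a single matrix, as is the case for row-wise sets. Then:*

a) *There is a nonzero $u\succeq0$ with $Bu\succeq(\min_{\mathcal B}\rho)\,u$ for all $B\in\mathcal B$.*

b) *For each $s>\max_{\mathcal B}\rho$, there is $z\succ0$ with $Bz\preceq sz$ for all $B\in\mathcal B$.*

**Lemma 2** *There are a vector $u\succeq0$ and a left Perron vector $w$ of some active matrix such that $w^Tu>0$ and $Fu\succeq\rho_-u$ for all $F\in\mathcal A$.*

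*Proof of Theorem 1* Let $H(x)=T(p^*+x)-p^*$ on $\Omega=\mathbb R^L_+-p^*$, so that $e(k+1)=H(e(k))$. The map $H$ and all its iterates are continuous, monotone and componentwise convex. Moreover,

$$\max_{F\in\mathcal A}Fx\ \preceq\ H(x)\ \preceq\ \max_{F\in\mathcal A}Fx+o(\|x\|)\mathbf 1.\tag{5}$$

The left inequality is the subgradient inequality and holds on all of $\Omega$. The right one holds as $x\to0$. To see this, let the rows of $F(x)$ be subgradients of the components of $H$ at $x$. Then $H(x)\preceq F(x)x$ because $H(0)=0$. As $x\to0$, the matrices $F(x)$ stay bounded and all their limit points lie in $\mathcal A$.

We record three consequences. First, let $F^-\in\mathcal A$ have spectral radius $\rho_-$. By (5), $e(k)\succeq(F^-)^ke(0)$. Hence for every $s>\rho_-$ there is $c$ such that

$$e(k)\succeq-cs^k\mathbf 1\quad\text{for all }k.\tag{6}$$

Second, if $w$ is a left Perron vector of any $F\in\mathcal A$, then $w^Te(k+1)\ge\rho(F)\,w^Te(k)$. Therefore

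$$w^Te(k)>0\text{ for some }k\quad\Longrightarrow\quad\underline\lambda(p)\ge\rho(F).\tag{7}$$

Third, take $u$ from Lemma 2 and let $0<s<\rho_-$. For all small $t>0$ we have $H(-tu)\preceq-stu$. In components with $u_i>0$ this follows from (5) and $Fu\succeq\rho_-u$. In the other components it follows from monotonicity. Any $y\prec0$ in $\Omega$ satisfies $y\preceq-cu$ for a small $c>0$, so induction gives

$$H^k(y)\preceq-cs^ku\quad\text{for all }k.\tag{8}$$

If $\rho_-=0$, the lower bounds deduced from (8) below are trivial.

Statements 1) and 5): See Appendix B.

Statement 2): Take $u,w$ from Lemma 2 and define

$$K_0=\{x\in\Omega:\ w^TH^k(x)\le0\text{ for all }k\ge0\},\qquad K=p^*+K_0.\tag{9}$$

The set $K$ is closed and convex, so its boundary is nowhere dense and null. In view of 1), it suffices to prove $\underline\lambda(p)\ge\rho_-$ for $p\notin\partial K$. For $p\notin K$ this follows from (7).

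Now let $x=p-p^*$ be interior to $K_0$, and fix $y\prec0$ in $\Omega$. We can write $x=\theta x'+(1-\theta)y$ with $x'\in K_0$ and $0<\theta<1$. For each $0<s<\rho_-$, convexity and (8) give

$$w^TH^k(x)\le\theta\,w^TH^k(x')+(1-\theta)\,w^TH^k(y)\le-(1-\theta)\,c\,s^k\,w^Tu.$$

Since $w^Tu>0$, we get $\underline\lambda(p)\ge s$. Let $s\uparrow\rho_-$.

Statement 3): If $p\prec p^*$, then $e(k)\preceq0$ for all $k$, and (6) and (8) give $\lambda(p)=\rho_-$. If $p\succ p^*$, apply (7) with $k=0$ and a matrix of spectral radius $\rho_+$. The bound $\overline\lambda(p)\le\rho_+$ follows from 1).

Statement 4): By (6), $\overline\lambda(p)\le t$ holds exactly when $\limsup_k\|e(k)^+\|_\infty^{1/k}\le t$. Each $\|e(k)^+\|_\infty$ is a convex nondecreasing function of $p$, and the claim follows. ∎

Two special cases have a simpler description. The second covers networks in which all cross gains of all matrices in $\mathcal F$ are positive.

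**Corollary 1** *If $g$ is differentiable at $p^*$, then $\mathcal A$ consists of one matrix $F^*$ and $\Lambda=\{\rho(F^*)\}$. If the active graph is strongly connected, then $\Lambda=\{\rho_-,\rho_+\}$. If in the latter case $\rho_-<\rho_+$, then $K$ can be chosen compact, with $\lambda=\rho_-$ in its interior and $\lambda=\rho_+$ outside it.*

*Proof* Only the last claim needs an argument. By convexity, $\mathcal A$ contains an irreducible $F$ with $\rho(F)>\rho_-$. Its left Perron vector $w$ is positive, so it satisfies Lemma 2 and may be used in (9). Then $K$ is bounded, since $w^Tp\le w^Tp^*$ on $K$.

Outside $K$, (7) gives $\underline\lambda>\rho_-$, hence $\lambda=\rho_+$. On $K$, the inequality $w^Te(k)\le0$ bounds the positive errors by a constant times the negative ones. So $X(p)=\emptyset$ by (6). ∎

The argument also applies to nonlinear interference models, including the concave maps of [6].

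**Theorem 2** *Let $T:\mathbb R^L_+\to\mathbb R^L_+$ be continuous and monotone, with a fixed point $p^*\succ0$ that attracts every orbit. If every $T_i$ is convex, statements 1)–4) of Theorem 1 hold with $\mathcal A$ the row-wise set formed by the subdifferentials $\partial T_i(p^*)$. If every $T_i$ is concave, they hold with superdifferentials, and with the order on power vectors reversed in 3) and 4).*

*Proof* The proofs of 1)–4) use only that $H$ is a continuous, monotone, convex self-map of a closed convex set, with an interior fixed point $0$ attracting all orbits. Monotonicity makes the subgradients at $0$ nonnegative. In the concave case, take $H(x)=p^*-T(p^*-x)$ on $\Omega=p^*-\mathbb R^L_+$. ∎

## 4 Infrequent Feedback

With update interval $M$, the iteration of [1] becomes

$$p(k+1)=\bar Fp(k)+v+g\big(p(M\lfloor k/M\rfloor)\big).\tag{10}$$

In this section we assume that $g$ is nondecreasing on $\mathbb R^L_+$. The ellipsoidal and polyhedral protection functions in [1] have this property. Section 6 shows that (10) can diverge without it. Define

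$$G_M=\sum_{l=0}^{M-1}\bar F^l,\qquad Q_M(F)=\bar F^M+G_M(F-\bar F),$$

$$E_-(M)=-\frac1M\log\min_{F\in\mathcal A}\rho(Q_M(F)),\qquad E_+(M)=-\frac1M\log\max_{F\in\mathcal A}\rho(Q_M(F)).$$

**Theorem 3** *Suppose (1) is feasible and $g$ is nondecreasing. Then (10) converges to $p^*$ from every $p(0)\succeq0$. For $p(0)$ outside the boundary of a closed convex set, the rate at the feedback instants,*

$$\lim_{j\to\infty}\frac1{jM}\log\frac1{\|p(jM)-p^*\|},$$

*exists and takes one of at most $L+1$ values. It equals $E_-(M)$ for every $p(0)\prec p^*$, and $E_+(M)$ for every $p(0)\succ p^*$.*

*Proof* See Appendix C.

When $g$ is differentiable at $p^*$, both exponents equal the expression $E(M,\mathcal F)$ in [1, eq. (25)]. This is the quantity conjectured there to decrease in $M$ and in $\mathcal F$. The next theorem determines how much of the first assertion holds. The second is disproved in Section 5.

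**Theorem 4** *Under the assumptions of Theorem 3, let $E$ denote either $E_-$ or $E_+$.*

1) *For all positive integers $M$ and $N$,*
$$E(N)\le\frac MN\Big\lceil\frac NM\Big\rceil E(M).\tag{11}$$

2) *For each pair $M,N$, equality holds with finite positive exponents in some network whose protection function is differentiable at $p^*$. Hence $E(N)\le E(M)$ holds in all networks satisfying the assumptions if and only if $M$ divides $N$.*

3) *In each fixed network, $E(M)$ is nonincreasing for all sufficiently large $M$.*

*Proof* See Appendix C.

For instance, the proof gives a six-user network with $E(2)=\frac34\log2$ and $E(3)=\log2$. Sending fewer messages makes that network converge faster.

## 5 Ellipsoidal Uncertainty Sets

In the ellipsoidal model, the off-diagonal part of row $i$ lies within Euclidean distance $\epsilon_i$ of its nominal value. Then $g_i(p)=\epsilon_i(\sum_{j\ne i}p_j^2)^{1/2}$ is differentiable at $p^*$. By Corollary 1, the factor is $\rho(F^*)$ almost everywhere. This can be smaller than the value in (3).

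**Example 1** Let

$$\bar F=\begin{pmatrix}0&1/4&1/4\\1/2&0&0\\0&0&0\end{pmatrix},\qquad\epsilon=(1/4,0,0),\qquad v=(1,1,4)^T.$$

Substitution gives $p^*=(4,3,4)^T$. Every $F\in\mathcal F$ has $\rho(F)=\sqrt{F_{12}/2}$, so $\max_{\mathcal F}\rho=1/2$. The active matrix has $F^*_{12}=\frac14+\frac14\cdot\frac35=\frac25$. Thus $\overline\lambda(p)\le1/\sqrt5<1/2$ for every $p$, and (3) fails at every starting point.

The step that fails in [1] is the last equality of its equation (78). A matrix that maximizes $Fp^*$ need not maximize $\rho(F)$. The feasibility criterion and the formula for $p^*$ in that theorem are unaffected.

**Example 2** In Example 1, add the row $(0,\frac14,1)$ to $\mathcal F_1$ and take the convex hull. Now

$$g_1(p)=\max\Big\{\tfrac14\sqrt{p_2^2+p_3^2},\ \tfrac34p_3\Big\},\qquad p^*=(6,4,4)^T,$$

and the new row is the only active row of user 1. The matrix $Q_M(F^*)$ has zero third row and the same upper left $2\times2$ block as $\bar F^M$. Hence $E(M)=\log(1/\rho(\bar F))=\log\sqrt8$ for every $M$.

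For the smaller set of Example 1, (11) gives $E(M)\le E(1)=\log\sqrt5$. Enlarging the uncertainty set therefore strictly increases the rate for every $M$.

## 6 Polyhedral Uncertainty Sets

For polytopes, Theorem 1 identifies $\Lambda$ as exactly the set of factors that occur on sets of positive measure. Several factors can occur in one small network.

**Example 3** Let $\mathcal F_1=\{(0,a,b):a,b\ge0,\ a+b\le\frac12\}$, $\mathcal F_2=\{(\frac12,0,0)\}$, $\mathcal F_3=\{0\}$ and $v=(1,1,2)^T$. Then $p^*=(2,2,2)^T$, the active rows of user 1 are those with $a+b=\frac12$, and $\Lambda=\{0,\frac12\}$. From $p=0$ the iteration reaches $p^*$ in three steps. From any $p\succ p^*$ it has factor $\frac12$.

The next example shows that the exceptional set in Theorem 1 is necessary. In the spirit of Smale's construction for competitive systems [11], it places irregular dynamics on an invariant hypersurface.

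**Proposition 1** *There are a feasible polyhedral uncertainty set and a starting point $p$ with $\underline\lambda(p)<\overline\lambda(p)$.*

*Proof* Take $v=\frac12\mathbf 1$ and

$$12\mathcal F_1=\operatorname{conv}\{(3,0,3),(0,3,3)\},\quad 12\mathcal F_2=\{(2,2,2)\},\quad 12\mathcal F_3=\operatorname{conv}\{(2,1,3),(1,2,3)\}.$$

Then $p^*=\mathbf 1$ and every matrix is active. Put $a_k=e_1(k)-e_3(k)$, $b_k=e_2(k)-e_3(k)$, $m_k=\max(a_k,b_k)$ and $f_k=(a_k+b_k+m_k)/12$. Direct calculation gives

$$a_{k+1}=\frac{|a_k-b_k|}{12},\qquad b_{k+1}=\frac{\min(a_k,b_k)}{12},\qquad e_3(k+1)=\frac{e_3(k)}2+f_k.$$

Let $1\ge a_0>b_0>0$, so that $m_{k+1}\le m_k/12$. Choose $e_3(0)=-\sum_{j\ge0}2^{j+1}f_j$. Then $e_3(k)=-\sum_{j\ge0}2^{j+1}f_{k+j}$, and $|e_3(k)|\le\frac35m_k$. It follows that $p(0)\succ0$ and that $\|e(k)\|$ is within constant factors of $m_k$.

The pair $12^k(a_k,b_k)$ runs the subtractive Euclidean algorithm. Let $a_0/b_0$ have the infinite continued fraction $[n_1;n_2,\dots]$, with remainders $d_0=a_0$, $d_1=b_0$ and $d_{j+1}=d_{j-1}-n_jd_j$. At time $k=n_1+\dots+n_j$ we have $12^km_k=d_j$. Also $n_j<d_{j-1}/d_j<n_j+1$.

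Choose the $n_j$ in alternating blocks of 2's and 8's, so long that the earlier blocks form a vanishing fraction of each new one. Evaluating at the ends of the blocks gives

$$12\,\underline\lambda(p)\le2^{-1/2}<9^{-1/8}\le12\,\overline\lambda(p).\qquad∎$$

Finally, the monotonicity of $g$ cannot be dropped from Theorem 3.

**Example 4** Let $\mathcal F_1=\mathcal F_2=\operatorname{conv}\{(\frac23,0),(0,\frac23)\}$, $\bar F=\frac23I$ and $v=\frac13\mathbf 1$. The problem is feasible, with $p^*=\mathbf 1$. With $\delta=p_1-p_2$ we have $g_1(p)-g_2(p)=-\frac23\delta$. For $M=3$, iteration (10) gives $\delta(3j+3)=-\frac{10}9\delta(3j)$, so it diverges whenever $p_1(0)\ne p_2(0)$. Thus Theorem 2 of [1], which is stated for all feasible row-wise sets, also needs an additional hypothesis.

## 7 Concluding remarks

For a feasible row-wise uncertainty set, the convergence factor of robust power control exists outside the boundary of a convex set and takes finitely many values. Feasibility depends on the whole uncertainty set, whereas the list $\Lambda$ depends only on the matrices active at the optimum. When $\rho_-<\rho_+$, the initialization affects the exponent. Starting from zero power achieves the best factor available on any set of positive measure.

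Two questions remain open. For sets that are not polytopes, we have not determined which intermediate elements of $\Lambda$ are attained. Our proofs also rely on convexity or concavity, so they do not cover the min–max maps that arise when robustness is combined with base station selection.

## A Proof of Lemma 1 and Lemma 2

*Proof of Lemma 1* Let $J$ be the all-one matrix and $\eta>0$. The map $x\mapsto\min_B(B+\eta J)x$ is continuous and strictly positive on the unit simplex. Brouwer's theorem, applied after normalization, gives an eigenvector $u_\eta\succ0$ in the simplex. The minimum at $u_\eta$ is attained by one matrix $B_\eta$, so the eigenvalue is $\rho(B_\eta+\eta J)\ge\min_{\mathcal B}\rho$. Thus

$$(B+\eta J)u_\eta\succeq(\min\nolimits_{\mathcal B}\rho)\,u_\eta\quad\text{for all }B\in\mathcal B.$$

Any limit point of $u_\eta$ as $\eta\to0$ proves a).

The same argument with the maximum gives $z_\eta\succ0$ such that $Bz_\eta\preceq\max_{B'\in\mathcal B}\rho(B'+\eta J)\,z_\eta$ for all $B\in\mathcal B$. By compactness and continuity of $\rho$, the coefficient is below $s$ for small $\eta$. This proves b). ∎

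*Proof of Lemma 2* The cone $\mathcal U=\{u\succeq0:Fu\succeq\rho_-u\text{ for all }F\in\mathcal A\}$ is closed under addition. It therefore has an element $u$ whose support contains the supports of all the others. Let $W=\{i:u_i=0\}$. If $W$ is empty, any left Perron vector of any active matrix will do.

Otherwise, we claim that $\rho(F_W)<\rho_-$ for some $F\in\mathcal A$. If not, Lemma 1 a), applied to the row-wise set $\{F_W:F\in\mathcal A\}$, gives a nonzero $u'\succeq0$ with $F_Wu'\succeq\rho_-u'$ for all $F\in\mathcal A$. Extended by zeros, $u'$ lies in $\mathcal U$, contradicting the choice of $u$.

Let $w$ be a left Perron vector of such an $F$. If $w^Tu=0$, then $w$ is supported in $W$. Its restriction is then a left eigenvector of $F_W$ with eigenvalue $\rho(F)\ge\rho_->\rho(F_W)$, which is impossible. ∎

## B Proof of Theorem 1, Statements 1) and 5)

*Proof of 1)* Write $X=X(p)$ and assume it is nonempty.

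*Structure of $X$.* By (6), a user $j$ is slow exactly when $\limsup_k(e_j(k)^+)^{1/k}>\rho_-$. Suppose $i\to j$, and choose $F\in\mathcal A$ with $F_{ij}>0$. By (5) and (6), for every $s>\rho_-$,

$$e_i(k+1)\ge F_{ij}\,e_j(k)^+-O(s^k).$$

So $j\in X$ implies $i\in X$. Hence $X=\bigcup_{i\in X}U_i$ is a union of classes, and $r(X)=\max_{i\in X}\sigma_i$. It remains to prove $\lambda(p)=r(X)$.

*Upper bound.* Fix $s>\max\{\rho_-,r(X)\}$. By Lemma 1 b), there is $z\succ0$ with $F_Xz\preceq sz$ for all $F\in\mathcal A$. Put $\nu_k=\max_{i\in X}e_i(k)^+/z_i$. All negative errors, and all errors outside $X$, are $O(s^k)$. Thus $\|e(k)\|=O(\nu_k+s^k)$. Since $e(k)\to0$, the right inequality of (5) gives

$$\nu_{k+1}\le s\nu_k+O(s^k)+o(\nu_k+s^k).$$

For any $\eta>0$ and all large $k$, we get $\nu_{k+1}\le(s+\eta)\nu_k+O(s^k)$, and hence $\nu_k=O((s+\eta)^k)$. Therefore $\overline\lambda(p)\le\max\{\rho_-,r(X)\}$. Since $X\ne\emptyset$ forces $\overline\lambda(p)>\rho_-$, we conclude that

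$$\rho_-<\overline\lambda(p)\le r(X).$$

*Lower bound.* Choose a class $C\subset X$ with $r(C)=r(X)$. Averaging finitely many active matrices gives one that is positive on every arc. Mix a small multiple of it with a maximizer of $\rho(F_C)$. This yields $F\in\mathcal A$ such that $F_C$ is irreducible and $\mu=\rho(F_C)>\rho_-$ is as close to $r(X)$ as we wish.

Let $w\succ0$ be a left Perron vector of $F_C$, and put $y_k=\sum_{j\in C}w_je_j(k)$. Fix $i\in C$ and choose $s$ with

$$\rho_-<s<\min\Big\{\mu,\ \limsup_k\,(e_i(k)^+)^{1/k}\Big\}.$$

By (5), and (6) applied to the users outside $C$, there is $c>0$ with $y_{k+1}\ge\mu y_k-cs^k$ for all $k$. Equivalently,

$$\tilde y_{k+1}\ge\mu\tilde y_k,\qquad\text{where }\ \tilde y_k=y_k-\frac{c\,s^k}{\mu-s}.$$

Again by (6), $y_k\ge w_ie_i(k)^+-O(s^k)$, so $y_k/s^k$ is unbounded above. Hence $\tilde y_{k_0}>0$ for some $k_0$. It follows that $y_k\ge\mu^{k-k_0}\tilde y_{k_0}$ for every $k\ge k_0$, and so $\underline\lambda(p)\ge\mu$. Letting $\mu\to r(X)$ finishes the proof. ∎

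*Proof of 5)* The value $\rho_-$ is covered by statement 3). Suppose $\sigma_i>\rho_-$. Let $U=U_i$ and let $W$ be its complement. Conditions involving $W$ are omitted if it is empty. No arc leads from $W$ to $U$.

Each $\mathcal F_j$ has finitely many vertices, and inactive vertices are not maximizers near $p^*$. So for a small $t\in(0,1)$ we have $H(x)=\max_{F\in\mathcal A}Fx$ on the box $-tp^*\prec x\prec tp^*$. The box is invariant under $H$ because $Fp^*\prec p^*$ for all $F\in\mathcal A$.

Suppose $e(0)$ lies in the box and is negative on $W$. Then $e(k)$ is nonpositive on $W$ for all $k$. Thus $X(p)\subset U$, and statement 1) gives $\overline\lambda(p)\le\sigma_i$.

Form $F\in\mathcal A$ by taking the rows in $U$ from a maximizer of $\rho(F_U)$ and the rows in $W$ from $F^-$. Then

$$\rho(F_W)\le\rho_-<\sigma_i\le\rho(F).$$

As in Lemma 2, a left Perron vector $w$ of $F$ cannot be supported in $W$. The points $x$ of the box that are negative on $W$ and satisfy $w^Tx>0$ therefore form a nonempty open set. If $e(0)$ lies in this set, (7) gives $\underline\lambda(p)\ge\sigma_i$. ∎

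## C Proof of Theorem 3 and Theorem 4

Since $g$ is nondecreasing and $p^*\succ0$, its subgradients at $p^*$ are nonnegative. Thus $F-\bar F$ and $Q_M(F)$ are nonnegative for every $F\in\mathcal A$. Also $\rho(\bar F)<1$, because $\bar Fp^*\prec p^*$.

*Proof of Theorem 3* For $1\le l\le M$ we have $p(jM+l)=T^{[l]}(p(jM))$, where

$$T^{[l]}(p)=\bar F^lp+G_l\big(v+g(p)\big).$$

Each $T^{[l]}$ is continuous, monotone and convex, and fixes $p^*$. The map $T^{[M]}$ is the sum of $G_Mv\succ0$ and a monotone positively homogeneous map, so it is a standard interference function. Therefore $p(jM)\to p^*$, and by continuity $p(k)\to p^*$.

Apply Theorem 2 to $T^{[M]}$. By the sum rule for subdifferentials, its active set is the row-wise hull of $\mathcal Q=\{Q_M(F):F\in\mathcal A\}$. That is, each row may be taken from a different member of $\mathcal Q$.

Because $G_M$ is nonnegative, $\mathcal Q$ satisfies the hypothesis of Lemma 1. The inequalities of that lemma hold row by row, so they extend to the hull. For a nonnegative matrix $B$, the inequality $Bu\succeq tu$ with $0\ne u\succeq0$ implies $\rho(B)\ge t$. Likewise $Bz\preceq sz$ with $z\succ0$ implies $\rho(B)\le s$. Hence $\mathcal Q$ and its hull have the same smallest and largest spectral radii, and the theorem follows. ∎

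*Proof of Theorem 4* Fix $F\in\mathcal A$. Put $D=F-\bar F$ and $E_F(M)=-\frac1M\log\rho(Q_M(F))$. This is positive because $Q_M(F)p^*=p^*-G_Mv\prec p^*$. The exponents $E_-$ and $E_+$ are the maximum and the minimum of $E_F$ over $\mathcal A$.

We use the regular splitting criterion [12]: for nonnegative $P$ and $R$, we have $\rho(P+R)<1$ if and only if $\rho(P)<1$ and $\rho((I-P)^{-1}R)<1$. Take $P=e^{tM}\bar F^M$ and $R=e^{tM}G_MD$, and expand the inverse as a series. With $\tau_M(n)=M\lceil n/M\rceil$, we obtain

$$t<E_F(M)\iff e^t\rho(\bar F)<1\ \text{ and }\ \rho(S_M(t))<1,\tag{12}$$

where

$$S_M(t)=\sum_{n\ge1}e^{t\tau_M(n)}\bar F^{\,n-1}D.$$

1) Let $\kappa=\frac MN\lceil N/M\rceil\ge1$. The number $\kappa\tau_N(n)=M\lceil N/M\rceil\lceil n/N\rceil$ is a multiple of $M$ and is at least $n$. Hence $\tau_M(n)\le\kappa\tau_N(n)$.

If $0\le t<E_F(N)$, then $e^{t/\kappa}\rho(\bar F)<1$ and $S_M(t/\kappa)\le S_N(t)$ entrywise. By (12), $t/\kappa<E_F(M)$. Thus $E_F(N)\le\kappa E_F(M)$. Taking the maximum or the minimum over $F$ gives (11).

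2) Place $2N$ users on a directed cycle, with user $i$ interfered with only by user $i+1$ modulo $2N$, and let $v=\frac12\mathbf 1$. For $i\in\{N,2N\}$, the gain lies in $[0,\frac12]$ and has nominal value $0$. All other gains are exactly $\frac12$. Then $p^*=\mathbf 1$, the matrix $\bar F$ is nilpotent, and $g$ is linear and nondecreasing on $\mathbb R^{2N}_+$.

Only columns $1$ and $N+1$ of $S_M(t)$ are nonzero. The principal submatrix on these two indices has zero diagonal, and both other entries equal $2^{-N}e^{t\tau_M(N)}$. By (12),

$$E(M)=\frac{N\log2}{\tau_M(N)}=\frac{\log2}{\kappa},\qquad E(N)=\log2.$$

So (11) is an equality. Finally, $\kappa=1$ exactly when $M$ divides $N$.

3) Let $Q_\infty(F)=(I-\bar F)^{-1}(F-\bar F)$. For $M\le\infty$, let $q_M$ be the minimum of $\rho(Q_M(F))$ over $\mathcal A$ if $E=E_-$, and the maximum if $E=E_+$. We have $q_\infty<1$, since $Q_\infty(F)p^*=p^*-(I-\bar F)^{-1}v\prec p^*$.

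The matrices $Q_M(F)$ converge to $Q_\infty(F)$ geometrically, uniformly in $F$. The spectral radius is Hölder continuous with exponent $1/L$ on bounded sets [13]. Hence $|q_M-q_\infty|=O(\theta^M)$ for some $\theta<1$.

If $q_\infty>0$, then $E(M)=\frac1M\log(1/q_\infty)+O(\theta^M)$, which is eventually strictly decreasing.

Suppose $q_\infty=0$. If $Q_\infty(F)$ is nilpotent, so is $S_M(t)$ whenever $e^t\rho(\bar F)<1$, because the two nonnegative matrices have the same zero pattern. By (12), $E_F(M)$ then takes its largest possible value, $\log(1/\rho(\bar F))$. This holds for some active $F$ when $E=E_-$, and for all active $F$ when $E=E_+$. In both cases $E$ is constant. ∎
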